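# The resolution limit of simultaneous off-the-grid learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ noisy mixtures of the same $s$ features from a continuous dictionary, with amplitudes drawn from an unknown law. We determine how accurately the shared non-linear parameters can be estimated, without any separation assumption. For bounded signals and every configuration of the features, we give an explicit lower bound on the error of each parameter, which a maximum likelihood estimator attains up to logarithmic factors. For Gaussian amplitudes the bound is attained up to constants, at every signal-to-noise ratio. We then show that, at a fixed noise level, the number of signals needed to resolve a cluster of width $\Delta$ is of exact order $\Delta^{-2(s+d)}$, where $d$ is an explicit integer that does not depend on the dictionary. It equals $s-1$ for i.i.d. amplitudes, about $\sqrt{2s}$ for almost every centered Gaussian law, and $0$ for a generic law. Estimators based on the empirical second moment, among them the Group-Nonlinear-Lasso with $p=2$, cannot beat the Gaussian exponent and are polynomially suboptimal in general.

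**Keywords:** continuous dictionary; incidental parameters; local minimax rates; multi-task learning; off-the-grid methods; super-resolution.

## 1. Introduction

In spectroscopy, array processing and fluorescence microscopy, many recorded signals are built from the same few features, with weights that change from one signal to the next. The non-linear parameters of these features identify the chemical components or locate the sources. The features often overlap.

Butucea, Delmas, Dutfoy and Hardy (2022) introduced the Group-Nonlinear-Lasso for such data and bounded its prediction error. Pooling the signals improves their bound by a logarithmic factor, and their certificates require a separation between the parameters that is the same for every number of signals. This leaves a basic question open. Can a large collection of signals resolve features that no single signal resolves, and how large must it be? We answer this question when nothing is known about the joint law of the amplitudes.

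### 1.1. Model and method

Let $\Theta$ be a compact interval and $(\phi(\theta),\theta\in\Theta)$ a dictionary of unit vectors of $\mathbb R^T$. We observe
$$
Y(i)=X(i)+W(i),\qquad X(i)=\sum_{k=1}^sB_k(i)\,\phi(\theta_k^\star),\qquad i=1,\dots,n. \tag{1}
$$
The noise vectors $W(i)$ are independent standard Gaussian vectors, so amplitudes are measured in units of the known noise level. The vectors $B(i)\in\mathbb R^s$ are i.i.d. with unknown law $\nu$ and are independent of the noise. Equivalently, we sample $n$ signals from a possibly continuous collection. The number $s\ge2$ is known.

The target is $\vartheta^\star=(\theta_1^\star<\dots<\theta_s^\star)$. We denote by $\Theta_s$ the set of non-decreasing $s$-tuples of $\Theta$, and by $(B,X,Y)$ a generic copy of $(B(i),X(i),Y(i))$.

For $\vartheta\in\Theta_s$, let $V_\vartheta$ be the span of $\phi(\theta_1),\dots,\phi(\theta_s)$, with derivatives included at repeated entries. Let $\Pi_\vartheta$ be the orthogonal projector on $V_\vartheta$, and $\Pi_\vartheta^\perp=I-\Pi_\vartheta$. Put $E_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$. We use three estimators.

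*Maximum likelihood.* Given $A>0$, the estimator $\hat\vartheta^{\rm ML}$ is obtained by maximizing
$$
\prod_{i=1}^n\ell_\mu(Y(i)),\qquad \ell_\mu(y)=\int E_x(y)\,\mu(dx),
$$
over $\vartheta\in\Theta_s$ and probability measures $\mu$ on $\{x\in V_\vartheta:\|x\|\le A\}$.

*Covariance fitting.* With $\hat\Sigma=n^{-1}\sum_iY(i)Y(i)^\top$, the estimator $\hat\vartheta^{\rm C}$ minimizes $\|\Pi_\vartheta^\perp(\hat\Sigma-I)\hat\Sigma^{-1/2}\|$.

*Moment fitting.* Let $H_r(y)=\mathbb E(y+\mathrm iZ)^{\otimes r}$, with $Z$ standard Gaussian, be the Hermite tensor. Then $\hat M_r=n^{-1}\sum_iH_r(Y(i))$ is unbiased for $M_r=\mathbb EX^{\otimes r}$. With $\Pi_\vartheta^\perp$ acting on the first factor, we set
$$
\hat\vartheta^{\rm M}\in\operatorname*{argmin}_{\vartheta\in\Theta_s}\ \sum_{r\ge1}\frac{\|\Pi_\vartheta^\perp\hat M_r\|^2}{(r!)^2}. \tag{2}
$$
This estimator has no tuning parameter.

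### 1.2. Previous work

For one signal and noise of size $\varepsilon$, the parameters in a cluster of $s$ features of width $\Delta$ can be recovered to within $\varepsilon\Delta^{-(2s-2)}$ and no better (Batenkov, Goldman and Yomdin, 2021). Averaging $n$ copies of one signal therefore resolves the cluster when $n\gtrsim\Delta^{-(4s-2)}$. The same exponent governs finite mixtures of distributions (Heinrich and Kahn, 2018; Wu and Yang, 2020).

For several signals, the Cramér–Rao bound with fixed amplitudes points to the much smaller threshold $\Delta^{-2s}$ (Lee, 1992). Li, Zhu, Gao and Liao (2022) reach the corresponding error for the Fourier dictionary by subspace methods, with amplitudes of full rank and small noise. Liu et al. (2022) find the analogous exponent for bounded deterministic noise. More recently, Fannjiang and Li (2026) give minimax bounds for separated features, and Kalra, Ferreira Da Costa and Lee (2026) study the local convexity of least squares with several signals.

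At a fixed noise level the amplitudes are incidental parameters in the sense of Neyman and Scott (1948), and the fixed-amplitude bound is not attained in general. Stoica and Nehorai (1990) showed this and computed the bound for Gaussian amplitudes. For an unknown law, the posterior mean of the incidental parameter enters the efficient score (Bickel and Ritov, 1987; van der Vaart, 1996). These results are asymptotic, for fixed parameters. Higher-order statistics have long been used to sharpen resolution (Chevalier, Ferréol and Albera, 2006; Dertinger et al., 2009). To our knowledge, the position of the true exponent between $2s$ and $4s-2$ had not been determined as a function of the amplitude law.

The ideas behind our estimators are classical. The first estimator is that of Kiefer and Wolfowitz (1956), and our bound on its Hellinger error follows Ghosal and van der Vaart (2001) and Zhang (2009). The second is a form of weighted subspace fitting (Viberg and Ottersten, 1991). The third uses estimating equations of the kind found in non-Gaussian component analysis (Blanchard et al., 2006). Encoding the parameters as the roots of a polynomial goes back to Prony.

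### 1.3. Contributions

We show that one functional $\mathcal I(\vartheta)$ measures how well the data can rule out a candidate $\vartheta$ (Theorem 3.1). This functional is globally equivalent to an explicit quadratic form in the values of the polynomial with roots $\vartheta$ (Theorem 3.2). The constants do not deteriorate when features collide, which gives the error on each parameter in every configuration (Corollary 3.3).

Our main result, Theorem 3.4, is the exact order of the local minimax risk for a cluster of width $\Delta$, for every sub-Gaussian amplitude law. It yields the following thresholds.

| Amplitudes | Signals needed, as $\Delta\to0$ |
|---|---|
| constant, or with i.i.d. coordinates, or with independent centered Gaussian coordinates | $\Delta^{-(4s-2)}$ |
| independent on/off, where $g$ is the largest number of features with the same on-probability | $\Delta^{-2(s+g-1)}$ |
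| centered Gaussian, for almost every covariance | $\Delta^{-2(s+d_s)}$, with $d_s=\lceil(\sqrt{8s+1}-3)/2\rceil$ |
| generic law | $\Delta^{-2s}$ |

Thus every even exponent between $2s$ and $4s-2$ occurs. For $s\ge3$, a generic correlation between Gaussian amplitudes improves the exponent. Non-Gaussian fluctuations do not improve it when they are i.i.d. across features.

### 1.4. Moment fitting vs. Group-Nonlinear-Lasso

With $p=2$ and equal weights, the Group-Nonlinear-Lasso criterion is invariant under a common orthogonal transformation of the signal index in the data and in the coefficients. Its estimates of the non-linear parameters therefore depend on the data only through $\hat\Sigma$. The same is true of least squares, MUSIC and ESPRIT. Theorem 3.6 gives the best rate for all such estimators.

Take six features with independent, centered on/off amplitudes and distinct on-probabilities. Any function of $\hat\Sigma$ needs of order $\Delta^{-22}$ signals, whereas (2) needs of order $\Delta^{-12}$. The reason is that the vectors $\mathbb E[X(B_1+\dots+B_6)^r]$, $r\ge1$, contain six linearly independent mixtures of the features. Their coefficients do not degenerate as $\Delta\to0$, and they can be read from the moments of $Y$ at rate $n^{-1/2}$.

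### 1.5. Organization of the paper and notation

Section 2 gives the assumptions and Section 3 the results. Section 4 studies annihilating polynomials and proves Theorem 3.2 and its corollary. Sections 5 to 7 contain the remaining proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, and $\odot$ for the entrywise product. We set $\Phi c=\sum_kc_k\phi(\theta_k^\star)$. The standard Gaussian measure is $\gamma$, so that $\ell_\mu$ is the density of $\mu*\gamma$ with respect to $\gamma$. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $\lesssim$ and $\asymp$ hide positive constants whose dependence is specified in each statement.

We use Le Cam's two-point bound in the following form. If two laws of the data are at total variation distance at most $1/2$ and their parameters differ by $2\rho$, then every estimator errs by at least $\rho$ with probability at least $1/4$ under one of them.

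## 2. Assumptions on the model

### 2.1. Regularity and non-degeneracy of the features

The two assumptions below are in force throughout.

**Assumption 2.1 (Dictionary).** The map $\phi$ is of class $\mathcal C^{2s}$. For distinct $x_1,\dots,x_r\in\Theta$ and positive integers $n_1+\dots+n_r=2s$, the $2s$ vectors $\phi^{(j)}(x_i)$, $0\le j<n_i$, are linearly independent.

This assumption is unaffected by normalizing the features. By counting zeros of exponential polynomials or rational functions, it holds for Gaussian spikes sampled at $T\ge2s$ points and for Cauchy spikes sampled at $T\ge4s$ points. By the confluent Vandermonde determinant, it holds for the low-pass Fourier dictionary with $T\ge2s$ coefficients, on an interval shorter than the period.

We denote divided differences by $\phi[y_1,\dots,y_j]$. They are $\mathcal C^1$ functions of the nodes for $j\le2s$. The vectors $\phi[\theta_1,\dots,\theta_j]$, $j\le s$, form a basis of $V_\vartheta$. Hence $\vartheta\mapsto\Pi_\vartheta$ is Lipschitz, and the optima in Section 1.1 exist by compactness. We fix measurable selections.

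**Assumption 2.2 (Active features).** Each $\theta_k^\star$ is interior to $\Theta$, and $0<\mathbb EB_k^2<\infty$.

### 2.2. The information functional

Let $\bar B=\mathbb E[B\mid Y]$, so that $\Phi\bar B=\mathbb E[X\mid Y]$. We define
$$
\mathcal I(\vartheta)=\mathbb E\,\big\|\Pi_\vartheta^\perp\,\mathbb E[X\mid Y]\big\|^2,
$$
and the $s\times s$ matrices
$$
\mathcal K=\big(\langle\phi(\theta_k^\star),\phi(\theta_l^\star)\rangle\big)_{k,l},\qquad U=\mathbb E\bar B\bar B^\top,\qquad G=U\odot\mathcal K .
$$
The matrix $\mathcal K$ is positive definite. Choosing $f\in\mathbb R^T$ with $\langle f,X\rangle=B_k$ gives $\mathbb E[\bar B_k\langle f,Y\rangle]=\mathbb EB_k^2>0$, so $U_{kk}>0$. By Schur's product theorem, $G$ is positive definite.

If $\vartheta$ has distinct entries, there is a unique matrix $L_\vartheta$ such that $\Pi_\vartheta\Phi c=\sum_k(L_\vartheta c)_k\phi(\theta_k)$ for all $c$. We call *projected model at $\vartheta$* the model (1) with parameters $\vartheta$ and amplitudes $L_\vartheta B(i)$. Its signals are $\Pi_\vartheta X(i)$. They are no larger than the original ones, and they are Gaussian if $B$ is.

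## 3. Main results

### 3.1. General bounds

Let $N$ be the smallest number of projectors $\Pi_\vartheta$ needed to approximate all the others to within $1/(n^2T)$ in operator norm. For a given dictionary, $N=O(n^{2s})$.

**Theorem 3.1.**

*(i) Let $\vartheta$ have distinct entries. The Kullback–Leibler divergence from the law of the data to their law under the projected model at $\vartheta$ is at most $n\mathcal I(\vartheta)/2$. If $\mathcal I(\vartheta)\le1/n$, their total variation distance is at most $1/2$.*

*(ii) Assume that $\|X\|\le A$ almost surely and $n\ge3$. There is a constant $C$ depending only on $s$ and $A$ such that, with probability at least $1-3/n$,*
$$
\mathcal I(\hat\vartheta^{\rm ML})\le C\,\frac{\log^{s+1}(nN)}{n}.
$$
*This also holds for deterministic amplitudes with all $\|X(i)\|\le A$, where $\nu$ is their empirical law.*

*(iii) Assume that $\nu$ is any centered Gaussian law, $0<\delta<1$ and $n\ge4T(T+1)/\delta$. With probability at least $1-\delta$,*
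$$
\mathcal I(\hat\vartheta^{\rm C})\le\frac{30\,T(T+1)}{\delta n}.
$$

### 3.2. Explicit bounds on the non-linear parameters

For $\vartheta\in\Theta_s$, put
$$
q_\vartheta(x)=\prod_{l=1}^s(x-\theta_l),\qquad v(\vartheta)=\big(q_\vartheta(\theta_k^\star)\big)_{1\le k\le s}.
$$
In this subsection, constants depend only on $s$ and on the dictionary.

**Theorem 3.2.** *For all $\vartheta^\star$, $\nu$ and $\vartheta\in\Theta_s$, we have $\mathcal I(\vartheta)\asymp v(\vartheta)^\top G\,v(\vartheta)$.*

Let $g_k$ be the distance from $\theta_k^\star$ to the set formed by the other true parameters and the endpoints of $\Theta$. Define
$$
r_k=\frac{\sqrt{(G^{-1})_{kk}}}{\prod_{l\ne k}|\theta_k^\star-\theta_l^\star|},\qquad n^\star=\max_k\frac{r_k^2}{g_k^2}.
$$

**Corollary 3.3.** *There are constants $c,C>0$ with the following properties.*

*(i) In case (ii) or (iii) of Theorem 3.1, let $\hat\vartheta$ be the estimator and $\varepsilon_n$ the bound given there. If $\varepsilon_nn^\star\le c$, then with the same probability $|\hat\theta_k-\theta_k^\star|\le Cr_k\sqrt{\varepsilon_n}$ for all $k$.*

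*(ii) For every $n$ and $k$ there is a projected model such that, under it or under the true model, any given estimator misses the $k$-th parameter by at least $c\,r_k/\sqrt{n\vee n^\star}$ with probability at least $1/4$.*

Thus $n^\star$ is the number of signals needed to resolve the features. When $n\le n^\star$, some parameter cannot be located to better than a fixed fraction of $g_k$. Beyond $n^\star$, the error on $\theta_k^\star$ is $r_k/\sqrt n$. Both conclusions are sharp up to logarithms for bounded signals, and up to constants for Gaussian amplitudes.

### 3.3. The resolution exponent of a cluster

Fix an interior point $\theta_0$ of $\Theta$ and real numbers $t_1<\dots<t_s$. Fix a sub-Gaussian law $\nu$, meaning that $\mathbb E\exp(c\|B\|^2)<\infty$ for some $c>0$. For small $\Delta>0$, let
$$
\theta_k^\star=\theta_0+\Delta t_k .
$$
Write $t^j=(t_k^j)_{k\le s}$ and $m_j=\langle t^j,B\rangle$. A *monomial* $\pi=m_{j_1}\cdots m_{j_r}$ has *weight* $|\pi|=j_1+\dots+j_r$. The constant $1$ and all powers of $m_0$ have weight $0$. Set $\mathcal V_{-1}=\{0\}$ and, for $b\ge0$,
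$$
\mathcal V_b=\operatorname{span}\big\{t^a\odot\mathbb E[\pi B]:\ a\ge0,\ a+|\pi|\le b\big\},\qquad d=\min\{b:\mathcal V_b=\mathbb R^s\}. \tag{3}
$$
We call $d$ the *index* of $(t,\nu)$. Since $t^0,\dots,t^{s-1}$ is a basis, values of $a$ or $j_i$ larger than $s-1$ are redundant in (3).

Let $\mathcal N_\epsilon(\Delta)$ be the class of models with parameters $\theta_k'=\theta_0+\Delta t_k'$ and amplitudes distributed as $LB$, where $\|t'-t\|\le\epsilon$ and $\|L-I\|\le\epsilon$. We measure errors relative to the width of the cluster:
$$
\mathcal R_n(\hat\vartheta,\Delta)=\sup_{\mathcal N_\epsilon(\Delta)}\mathbb E\Big[1\wedge\max_k\frac{|\hat\theta_k-\theta_k'|^2}{\Delta^2}\Big].
$$

**Theorem 3.4.** *For every small enough $\epsilon>0$ there is $\Delta_0\in(0,1]$ such that, for all $n\ge1$ and $0<\Delta\le\Delta_0$,*
$$
\inf_{\hat\vartheta}\mathcal R_n(\hat\vartheta,\Delta)\ \asymp\ \mathcal R_n(\hat\vartheta^{\rm M},\Delta)\ \asymp\ 1\wedge\frac1{n\,\Delta^{2(s+d)}} .
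$$
*The infimum is over all estimators, and the constants do not depend on $n$ or $\Delta$.*

The estimator (2) uses none of $\theta_0$, $t$, $\Delta$ or $\nu$. The next result computes the index.

**Proposition 3.5.** *Let $\Gamma=\mathbb EBB^\top$.*

*(i) We always have $d\le2s-2$, and $d\le s-1$ if $\Gamma$ is invertible.*

*(ii) We have $d=0$ if and only if the $s$ random variables $\mathbb E[B_k\mid B_1+\dots+B_s]$ are linearly independent. If $\nu_0$ has index $0$ and $\nu$ is arbitrary, then $(1-\lambda)\nu+\lambda\nu_0$ has index $0$ for all but at most $s$ values of $\lambda\in[0,1]$.*

*(iii) Suppose the coordinates of $B$ are independent, and let $\kappa_r$ be the vector of their $r$-th cumulants. Then $\mathcal V_b=\operatorname{span}\{t^a\odot\kappa_r:a\le b,\ r\ge1\}$. In particular $d=s-1$ if the $\kappa_r$ are collinear. For Bernoulli coordinates with parameters in $(0,1)$, or their centered versions, $d+1$ is the largest number of coordinates with the same parameter.*

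*(iv) If $\nu$ is exchangeable, then $d\ge s-1$.*

*(v) If $\nu$ is centered Gaussian, then $\mathcal V_b=\operatorname{span}\{t^a\odot\Gamma t^j:a+j\le b\}$. We have $d\ge d_s=\lceil(\sqrt{8s+1}-3)/2\rceil$, with equality for Lebesgue-almost every $\Gamma$.*

Point (ii) is the sense in which $d=0$ is generic. Let $d_{\rm G}$ be the index of the centered Gaussian law with covariance $\mathbb EBB^\top$.

**Theorem 3.6.** *In the setting of Theorem 3.4, the infimum of $\mathcal R_n(\hat\vartheta,\Delta)$ over the estimators that are functions of $\hat\Sigma$ is of order $1\wedge(n\Delta^{2(s+d_{\rm G})})^{-1}$.*

Since $d_{\rm G}\ge d_s\ge1$, these estimators never reach the threshold $\Delta^{-2s}$. If the amplitudes are centered and uncorrelated, then $d_{\rm G}=s-1$.

**Remark 3.7 (Comparison to the small-noise regime).** Corollary 3.3 allows the signal-to-noise ratio to vary with $\Delta$. For $B\sim\mathcal N(0,\tau^2I)$ it gives, uniformly in $\tau>0$,
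$$
n^\star\asymp\frac1{\tau^2\Delta^{2s}}+\frac1{\tau^4\Delta^{4s-2}} .
$$
Indeed, $n^\star\asymp\Delta^{-2s}/\lambda_{\min}(G)$ and $U=\tau^4(\tau^2I+\mathcal K^{-1})^{-1}$. By Lemma 4.1 below, $\mathcal K\asymp\sum_{j<s}\Delta^{2j}t^j(t^j)^\top$ as quadratic forms. Schur's theorem gives $\lambda_{\min}(G)\ge\lambda_{\min}(U)\asymp\tau^2\wedge\tau^4\Delta^{2s-2}$. For the converse, test $G\preceq\tau^2I$ and $G\preceq\tau^4\mathcal K\odot\mathcal K$ on a vector orthogonal to $t^0,\dots,t^{s-2}$. The small-noise threshold is therefore the right one exactly when $\tau\Delta^{s-1}\gtrsim1$.

**Remark 3.8 (Scope).** The lower bounds concern random amplitudes, and their alternatives mix the coordinates of $B$ slightly. Prior knowledge that the coordinates are independent or non-negative may allow faster rates. We do not know whether a logarithm is needed in Theorem 3.1(ii). The three criteria are non-convex in $\vartheta$, and we make no claim about their computational cost for large $s$.

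## 4. Annihilating polynomials

The first lemma takes the place of certificates. Up to constants, projecting out the features of $\vartheta$ amounts to multiplying the amplitudes by $q_\vartheta$.

**Lemma 4.1.** *Let $\theta_0\in\Theta$, let $x_1,\dots,x_s\in\Theta$ be distinct, and let $\vartheta\in\Theta_s$ and $c\in\mathbb R^s$. With constants depending only on $s$ and the dictionary,*
$$
\Big\|\sum_kc_k\phi(x_k)\Big\|^2\asymp\sum_{a=0}^{s-1}\Big(\sum_kc_k(x_k-\theta_0)^a\Big)^2, \tag{4}
$$
$$
\Big\|\Pi_\vartheta^\perp\sum_kc_k\phi(x_k)\Big\|^2\asymp\sum_{a=0}^{s-1}\Big(\sum_kc_k\,q_\vartheta(x_k)(x_k-\theta_0)^a\Big)^2. \tag{5}
$$

*Proof.* For $y\in\Theta^{2s}$, the vectors $f_j=\phi[y_1,\dots,y_j]$, $j\le2s$, are continuous in $y$. They are linearly independent by Assumption 2.1. By compactness, $\|\sum_j\beta_jf_j\|\asymp\|\beta\|$ uniformly in $y$.

Take $y=(\theta_1,\dots,\theta_s,x_1,\dots,x_s)$. Newton's interpolation formula is exact at the nodes, so
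$$
\sum_kc_k\phi(x_k)=\sum_{j=1}^{2s}\beta_jf_j,\qquad\beta_j=\sum_kc_k\prod_{i<j}(x_k-y_i).
$$
Since $f_1,\dots,f_s$ span $V_\vartheta$, the left side of (5) is of order $\sum_{j=1}^s\beta_{s+j}^2$. Here
$$
\beta_{s+j}=\sum_kc_k\,q_\vartheta(x_k)\prod_{i<j}(x_k-x_i).
$$
The two families of polynomials $\prod_{i<j}(x-x_i)$ and $(x-\theta_0)^{j-1}$, $j\le s$, are related by a unitriangular matrix with bounded entries, hence with bounded inverse. This proves (5). The same argument with $y$ starting with $x_1,\dots,x_s$ proves (4). ∎

**Lemma 4.2.** *Let $v\in\mathbb R^s$ and $w_k=v_k/\prod_{l\ne k}(\theta_k^\star-\theta_l^\star)$. If $|w_k|\le g_k/(8s)$ for all $k$, there is a unique $\vartheta\in\Theta_s$ with $v(\vartheta)=v$. Its entries are distinct and satisfy $|w_k|/2\le|\theta_k-\theta_k^\star|\le2|w_k|$.*

*Proof.* There is a unique monic polynomial $q$ of degree $s$ with $q(\theta_k^\star)=v_k$ for all $k$. By Lagrange's formula, for each $k$,
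$$
q(x)=\prod_{l\ne k}(x-\theta_l^\star)\,\Big[w_k+(x-\theta_k^\star)\Big(1+\sum_{l\ne k}\frac{w_l}{x-\theta_l^\star}\Big)\Big].
$$
If $|x-\theta_k^\star|\le2|w_k|$, then $|x-\theta_l^\star|\ge g_l/2$ for $l\ne k$, so the inner sum is at most $1/4$ in absolute value. The bracket therefore vanishes somewhere in this interval, at distance at least $|w_k|/2$ from $\theta_k^\star$. The $s$ intervals are disjoint and lie in $\Theta$, so these zeros are all the roots of $q$. ∎

*Proof of Theorem 3.2.* By (4) and (5), $\|\Pi_\vartheta^\perp\Phi\bar B\|^2\asymp\|\Phi(\bar B\odot v(\vartheta))\|^2$. The expectation of the right side is $v(\vartheta)^\top Gv(\vartheta)$. ∎

*Proof of Corollary 3.3.* By the Cauchy–Schwarz inequality, $v_k^2\le(G^{-1})_{kk}\,v^\top Gv$ for every $v$. In the notation of Lemma 4.2, this reads
$$
|w_k|\le r_k\sqrt{v^\top Gv}\le g_k\sqrt{n^\star\,v^\top Gv}. \tag{6}
$$
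For (i), Theorem 3.2 gives $v^\top Gv\lesssim\varepsilon_n$ for $v=v(\hat\vartheta)$. By (6), Lemma 4.2 applies and gives the bound.

For (ii), let $e_k$ be the $k$-th basis vector and set
$$
\rho=\frac{c'}{\sqrt{n\vee n^\star}},\qquad v=\frac{\rho\,G^{-1}e_k}{\sqrt{(G^{-1})_{kk}}}.
$$
Then $v^\top Gv=\rho^2$ and $|w_k|=\rho r_k$. If $c'$ is small, (6) and Lemma 4.2 provide $\vartheta$ with $v(\vartheta)=v$ and $|\theta_k-\theta_k^\star|\ge\rho r_k/2$, and Theorem 3.2 gives $\mathcal I(\vartheta)\le1/n$. We conclude by Theorem 3.1(i) and the two-point bound. ∎

## 5. Proof of Theorem 3.1

Let $P$ be the law of $Y$ and $\ell$ its density with respect to $\gamma$. Differentiating under the integral gives $\nabla\ell(y)/\ell(y)=\mathbb E[X\mid Y=y]$.

### 5.1. The lower bound

Write $y=(y_1,y_2)\in V_\vartheta\times V_\vartheta^\perp$. The law $P'$ of $\Pi_\vartheta X+W$ has density $\int\ell(y_1,y_2)\,\gamma(dy_2)$. The logarithmic Sobolev inequality of Gross (1975) states that, for smooth positive $f$,
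$$
\int f\log\frac f{\int f\,d\gamma}\,d\gamma\le\frac12\int\frac{\|\nabla f\|^2}f\,d\gamma .
$$
We apply it to $y_2\mapsto\ell(y_1,y_2)$ and integrate in $y_1$:
$$
\mathrm{KL}(P,P')\le\frac12\int\frac{\|\Pi_\vartheta^\perp\nabla\ell\|^2}{\ell}\,d\gamma=\frac12\,\mathcal I(\vartheta).
$$
Tensorization and Pinsker's inequality give (i).

### 5.2. A reverse inequality

**Lemma 5.1.** *Assume $\|X\|\le A$. For every $\vartheta$ and every probability measure $\mu$ on $V_\vartheta$, we have $\mathcal I(\vartheta)\le C_A\,s\,h^2(P,\mu*\gamma)$, where $C_A$ depends only on $A$.*

*Proof.* Put $Q=\mu*\gamma$ and $h=h(P,Q)$. The vector $\Pi_\vartheta^\perp\mathbb E[X\mid Y]$ lies in a fixed subspace of $V_\vartheta^\perp$ of dimension at most $s$. It is therefore enough to prove $\mathbb E(\mathbb E[\xi\mid Y])^2\le C_Ah^2$, where $\xi=\langle X,u\rangle$ and $u$ is a unit vector orthogonal to $V_\vartheta$.

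Write $Y=Y'+Zu$ with $Y'\perp u$. Let $a_j(Y')=\mathbb E[\xi^j\mid Y']$ and $a=a_1^2+a_2^2$. Given $Y'$, the variable $Z$ has density $f(z)=\mathbb E[e^{\xi z-\xi^2/2}\mid Y']$ with respect to the standard Gaussian law on $\mathbb R$. For $|x|\le A$ we have $|e^{xz-x^2/2}-1|\le|x|(|z|+A)e^{A|z|}$. Hence
$$
f(z)\ge e^{-A|z|-A^2/2},\qquad|f'(z)|\le|a_1|+a_2(|z|+A)e^{A|z|}.
$$
It follows that
$$
\mathbb E\big(\mathbb E[\xi\mid Y]\big)^2=\mathbb E\int\frac{f'^2}f\,d\gamma\le C_A\,\alpha,\qquad\text{where }\alpha=\mathbb E_P\,a .
$$

Now consider $F=a_1(Y')Z+a_2(Y')(Z^2-1)$. Under $P$ we have $\mathbb E_PF=\alpha$ and $\mathbb E_PF^2\le C_A\alpha$. Under $Q$, the variable $Z$ is standard Gaussian and independent of $Y'$, so $\mathbb E_QF=0$. Using $dQ\le2\,dP+2(\sqrt{dP}-\sqrt{dQ})^2$, we also get
$$
\mathbb E_QF^2\le2\,\mathbb E_Q\,a\le4\alpha+4(A^2+A^4)h^2 .
$$
By the Cauchy–Schwarz inequality,
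$$
\alpha^2=(\mathbb E_PF-\mathbb E_QF)^2\le2(\mathbb E_PF^2+\mathbb E_QF^2)\,h^2\le C_A(\alpha+h^2)h^2 .
$$
This implies $\alpha\le C_Ah^2$, with a larger constant. ∎

### 5.3. The maximum likelihood estimator

Constants here depend only on $s$ and $A$. Put $\Lambda=\log(nN)$, and let $\Pi_1,\dots,\Pi_N$ be the projectors defining $N$. By Markov's inequality and Gaussian concentration, with probability at least $1-2/n$ we have, for all $i$ and $j$,
$$
\|W(i)\|\le n\sqrt T,\qquad\|\Pi_jY(i)\|\le R:=A+\sqrt s+2\sqrt\Lambda. \tag{7}
$$

To each candidate $(\vartheta,\mu)$, attach an index $j$ such that $\Pi_j$ approximates $\Pi_\vartheta$, and let $\mu_j$ be the image of $\mu$ by $\Pi_j$. On the support of $\mu$ we have $\|x-\Pi_jx\|\le A/(n^2T)$. On the event (7), this gives
$$
|\log\ell_\mu(Y(i))-\log\ell_{\mu_j}(Y(i))|\le C/n .
$$
In orthonormal coordinates on the range of $\Pi_j$,
$$
\ell_{\mu_j}(y)=\sum_{\beta\in\mathbb N^s}\frac{(Ay)^\beta}{\beta!}\,S_\beta,\qquad S_\beta=\int(x/A)^\beta e^{-\|x\|^2/2}\,\mu_j(dx)\in[-1,1].
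$$
For $\|y\|\le R$, this function is at least $\omega=e^{-AR-A^2/2}$. The terms of degree larger than $J$ contribute at most
$$
\sum_{r>J}\frac{(AR)^r}{r!}\le2^{-J}e^{2AR},
$$
which is at most $\omega/n$ for some integer $J\le C\Lambda$.

Classify the candidates by $j$ and by the numbers $S_\beta$, $|\beta|\le J$, rounded down to multiples of $\omega e^{-sAR}/n$. There are at most $\exp(C\Lambda^{s+1})$ classes. Within a class, the functions $\ell_{\mu_j}$ differ by at most $3\omega/n$ on $\|y\|\le R$. So on the event (7), the likelihoods of two candidates in one class are within a factor $e^C$ of each other.

Fix $x>0$. In each class containing a candidate with $h^2(P,\mu*\gamma)\ge x$, select one such candidate. The true pair is itself a candidate. Hence, if (7) holds and the maximizer $\hat\mu$ satisfies $h^2(P,\hat\mu*\gamma)\ge x$, some selected $\mu$ satisfies $\prod_i(\ell_\mu/\ell)(Y(i))\ge e^{-C}$.

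For both random and deterministic amplitudes, the $Y(i)$ are independent and their average law is $P$. The inequality between the geometric and arithmetic means gives
$$
\mathbb E\prod_i\sqrt{(\ell_\mu/\ell)(Y(i))}\le\Big(\int\sqrt{\ell_\mu\ell}\,d\gamma\Big)^n\le e^{-nx/2}.
$$
Take $x=C'\Lambda^{s+1}/n$ with $C'$ large. Markov's inequality and a union bound show that $h^2(P,\hat\mu*\gamma)<x$ with probability at least $1-3/n$. Lemma 5.1 then gives (ii).

### 5.4. Gaussian amplitudes

Let $\Sigma=I+M_2$. Since $\mathbb E[X\mid Y]=M_2\Sigma^{-1}Y$, we have $\mathcal I(\vartheta)=\|\Pi_\vartheta^\perp M_2\Sigma^{-1/2}\|^2$.

The matrix $D=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ satisfies $\mathbb E\|D\|^2=T(T+1)/n$. With probability at least $1-\delta$, we thus have $\|D\|^2\le T(T+1)/(\delta n)\le1/4$. We work on this event, where $\frac23\Sigma^{-1}\preceq\hat\Sigma^{-1}\preceq2\Sigma^{-1}$.

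Put $F(\vartheta)=\|\Pi_\vartheta^\perp(\hat\Sigma-I)\Sigma^{-1/2}\|$. The definition of the estimator gives $F(\hat\vartheta^{\rm C})\le\sqrt3\,F(\vartheta^\star)$. The identity
$$
(\hat\Sigma-I)\Sigma^{-1/2}=M_2\Sigma^{-1/2}(I+D)+\Sigma^{-1/2}D
$$
shows that $F(\vartheta^\star)\le\|D\|$ and $F(\vartheta)\ge\frac12\sqrt{\mathcal I(\vartheta)}-\|D\|$. Therefore $\mathcal I(\hat\vartheta^{\rm C})\le4(1+\sqrt3)^2\|D\|^2\le30\|D\|^2$, which proves (iii). ∎

## 6. Proofs of Theorems 3.4 and 3.6

Constants in this section do not depend on $n$ or $\Delta$. By (4), there are vectors $\psi_j$ and $\psi_j^*$, $0\le j<s$, of bounded norm, such that for all $c\in\mathbb R^s$,
$$
\Phi c=\sum_{j<s}\Delta^j\langle t^j,c\rangle\,\psi_j,\qquad\langle\psi_j^*,\Phi c\rangle=\Delta^j\langle t^j,c\rangle. \tag{8}
$$
Moreover, (5) reads
$$
\|\Pi_\vartheta^\perp\Phi c\|^2\asymp\sum_{a<s}\Delta^{2a}\langle t^a\odot c,\,v(\vartheta)\rangle^2. \tag{9}
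$$

### 6.1. Upper bounds

Put $\mathcal J(\vartheta)=\sum_r(r!)^{-2}\|\Pi_\vartheta^\perp M_r\|^2$, so that $\mathcal J(\vartheta^\star)=0$. By (2) and the triangle inequality,
$$
\mathcal J(\hat\vartheta^{\rm M})\le4\sum_r(r!)^{-2}\|\hat M_r-M_r\|^2 .
$$
Since $Y$ is sub-Gaussian, $\mathbb E\|H_r(Y)\|^2\le\mathbb E(\|Y\|^2+\|Z\|^2)^r\le C^rr!$. Hence $\mathbb E\mathcal J(\hat\vartheta^{\rm M})\lesssim1/n$.

Let $\pi=m_{j_1}\cdots m_{j_r}$, with all $j_i<s$. By (8), contracting the last $r$ factors of $M_{r+1}$ with $\psi_{j_1}^*,\dots,\psi_{j_r}^*$ gives $\Delta^{|\pi|}\Phi\,\mathbb E[\pi B]$. By (9), for $a<s$ and every $\vartheta$,
$$
\Delta^{a+|\pi|}\,\big|\langle t^a\odot\mathbb E[\pi B],\,v(\vartheta)\rangle\big|\le C_\pi\sqrt{\mathcal J(\vartheta)}.
$$
By definition of $d$, we can fix $s$ pairs $(a,\pi)$ with $a+|\pi|\le d$ such that the vectors $t^a\odot\mathbb E[\pi B]$ form a basis. Therefore
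$$
\Delta^{2d}\|v(\vartheta)\|^2\lesssim\mathcal J(\vartheta).
$$

In Lemma 4.2 we have $g_k\asymp\Delta$ and $|w_k|\asymp|v_k|\Delta^{1-s}$. If its hypothesis holds, it bounds the error by $2\max_k|w_k|$. If not, then $\|v\|\gtrsim\Delta^s$. In both cases,
$$
1\wedge\max_k\frac{|\theta_k-\theta_k^\star|^2}{\Delta^2}\lesssim\frac{\|v(\vartheta)\|^2}{\Delta^{2s}}\lesssim\frac{\mathcal J(\vartheta)}{\Delta^{2(s+d)}} .
$$
Taking $\vartheta=\hat\vartheta^{\rm M}$ and expectations gives the bound at the center of $\mathcal N_\epsilon(\Delta)$.

The $s$ basis vectors depend continuously on $(t',L)$ and do not depend on $\Delta$. So for small $\epsilon$, all the constants above are uniform over $\mathcal N_\epsilon(\Delta)$. This proves the upper bound of Theorem 3.4.

For Theorem 3.6, keep only the term $r=2$ in (2), where $\hat M_2=\hat\Sigma-I$. The same argument applies with the monomials $\pi=m_j$, for which $\mathbb E[\pi B]=\Gamma t^j$. By Proposition 3.5(v), it gives the bound with $d_{\rm G}$ in place of $d$.

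### 6.2. Construction of the alternatives

**Lemma 6.1.** *For a unit vector $u$ and small $\eta>0$, there is $\vartheta$ with $v(\vartheta)=\eta\Delta^su$. It satisfies $\max_k|\theta_k-\theta_k^\star|\asymp\eta\Delta$ and $\|L_\vartheta-I\|\lesssim\eta$.*

*Proof.* Lemma 4.2 gives $\vartheta$ and the first estimate. Let $\lambda_1,\dots,\lambda_s$ be the Lagrange polynomials at the nodes $\vartheta$. After rescaling by $\Delta$, we see that $\lambda_l(\theta_k^\star)=\mathbf 1_{k=l}+O(\eta)$. The interpolation remainder formula gives
$$
\phi(\theta_k^\star)=\sum_l\lambda_l(\theta_k^\star)\phi(\theta_l)+q_\vartheta(\theta_k^\star)\,\phi[\theta_1,\dots,\theta_s,\theta_k^\star].
$$
The last term has norm $O(\eta\Delta^s)$. By (4), $\|\sum_lc_l\phi(\theta_l)\|\gtrsim\Delta^{s-1}\|c\|$. Hence the projection of that term on $V_\vartheta$ has coordinates $O(\eta\Delta)$. ∎

For small $\eta$, the projected model at this $\vartheta$ therefore belongs to $\mathcal N_\epsilon(\Delta)$. The next lemma shows that no function of the data carries more information than the monomials do.

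**Lemma 6.2.** *Fix $u\in\mathbb R^s$ and an integer $b\ge0$. Assume that $\mathbb E[\langle u,B\rangle\pi]=0$ for every monomial of weight less than $b$. Then $\mathbb E\langle u,\bar B\rangle^2\lesssim\Delta^{2b}$ for small $\Delta$.*

*Proof.* The case $b=0$ follows from Jensen's inequality, so let $b\ge1$. By (8), $X=X_0+X_1$, with $X_0=m_0\psi_0$ and $X_1=\sum_{1\le j<s}\Delta^jm_j\psi_j$. Then $E_X(y)=E_{X_0}(y)\,e^\zeta$, where
$$
\zeta=\zeta(B,y)=\langle X_1,y-X_0\rangle-\|X_1\|^2/2 .
$$
For fixed $y$, this is a polynomial in the variables $\Delta^jm_j$, all of whose monomials have positive weight. With $\varrho=1+\|B\|+\|y\|$, we have $|\zeta|\le C\Delta\varrho^2$.

Let $S=S(B,y)$ be the sum of the terms of weight less than $b$ in $\sum_{i<b}\zeta^i/i!$. Every discarded term is $O(\Delta^b\varrho^{2b})$, and the Taylor remainder of $e^\zeta$ is at most $|\zeta|^b(1\vee e^\zeta)$. Hence
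$$
|1-e^{-\zeta}S|\le C\Delta^b\varrho^{2b}\exp(C\Delta\varrho^2). \tag{10}
$$

If $|\pi|<b$, then $\langle u,B\rangle\pi$ is orthogonal to all powers of $m_0$, since these have weight $0$. Polynomials are dense in $L^2$ of the law of $m_0$, because $m_0$ is sub-Gaussian. So $\langle u,B\rangle\pi$ is orthogonal to $E_{X_0}(y)$, which is a bounded function of $m_0$. By Bayes' formula,
$$
\mathbb E\big[\langle u,B\rangle e^{-\zeta}S\mid Y=y\big]=\frac{\mathbb E\big[\langle u,B\rangle\,S(B,y)\,E_{X_0}(y)\big]}{\ell(y)}=0 .
$$
Thus $\langle u,\bar B\rangle=\mathbb E[\langle u,B\rangle(1-e^{-\zeta}S)\mid Y]$. The pair $(B,Y)$ is sub-Gaussian uniformly in $\Delta$, so Jensen's inequality and (10) give the result. ∎

### 6.3. The lower bound for all estimators

Choose a unit vector $u\perp\mathcal V_{d-1}$, and let $\vartheta$ be given by Lemma 6.1. For each $a$, the vector $t^a\odot u$ satisfies the hypothesis of Lemma 6.2 with $b=(d-a)\vee0$. By (9),
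$$
\mathcal I(\vartheta)\asymp\eta^2\Delta^{2s}\sum_{a<s}\Delta^{2a}\,\mathbb E\langle t^a\odot u,\bar B\rangle^2\lesssim\eta^2\Delta^{2(s+d)} .
$$
Take $\eta=c\,(1\wedge n^{-1/2}\Delta^{-s-d})$ with $c$ small. Then $\mathcal I(\vartheta)\le1/n$, and the projected model belongs to $\mathcal N_\epsilon(\Delta)$. Theorem 3.1(i) and the two-point bound give $\mathcal R_n(\hat\vartheta,\Delta)\gtrsim\eta^2$ for every estimator. This completes the proof of Theorem 3.4. ∎

### 6.4. The lower bound for functions of $\hat\Sigma$

We use the following fact (Jiang and Li, 2015; Bubeck, Ding, Eldan and Rácz, 2016). Let $\mathcal W_m$ be a standard $T\times T$ Wishart matrix with $m$ degrees of freedom. As $m\to\infty$ with $T$ fixed, $(\mathcal W_m-mI)/\sqrt m$ converges in total variation to a symmetric matrix with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. Consequently, uniformly over symmetric matrices $D$,
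$$
\mathrm{TV}(\mathcal W_m+D,\mathcal W_m)\le\|D\|/\sqrt m+o(1). \tag{11}
$$

Choose a unit vector $u$ orthogonal to all $t^a\odot\Gamma t^j$ with $a+j<d_{\rm G}$. Let $\vartheta$ be given by Lemma 6.1, with $\eta=c\,(1\wedge n^{-1/2}\Delta^{-s-d_{\rm G}})$. By (8), $M_2=\sum_j\Delta^j(\Phi\Gamma t^j)\psi_j^\top$. Then (9) gives
$$
\|\Pi_\vartheta^\perp M_2\|\lesssim\eta\Delta^{s+d_{\rm G}},\qquad\|\Pi_\vartheta^\perp X\|\lesssim\eta\Delta^s\|B\|. \tag{12}
$$

Let $\mathbf B$, $\mathbf X$ and $\mathbf W$ be the matrices with rows $B(i)$, $X(i)$ and $W(i)$. For $n>s$, let $\mathbf Q$ be an orthogonal projector of rank $s$ in $\mathbb R^n$, chosen as a function of $\mathbf B$, whose range contains the columns of $\mathbf B$. Then
$$
n\hat\Sigma=(\mathbf X+\mathbf{QW})^\top(\mathbf X+\mathbf{QW})+\mathbf W^\top(I-\mathbf Q)\mathbf W .
$$
The last term has the law of $\mathcal W_{n-s}$ and is independent of $(\mathbf B,\mathbf{QW})$.

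In the projected model the same formula holds with $\mathbf X\Pi_\vartheta$ in place of $\mathbf X$. The difference $D$ between the two first terms is a function of $(\mathbf B,\mathbf{QW})$, and
$$
\|D\|\le2\|\Pi_\vartheta^\perp\mathbf X^\top\mathbf X\|+2\|\Pi_\vartheta^\perp\mathbf X^\top\mathbf W\| .
$$
Both matrices on the right are sums of $n$ i.i.d. terms, with respective means $\Pi_\vartheta^\perp M_2$ and $0$. By (12),
$$
\mathbb E\|D\|\le C\big(n\eta\Delta^{s+d_{\rm G}}+\sqrt n\,\eta\Delta^s\big)\le2Cc\sqrt n .
$$
Apply (11) conditionally on $(\mathbf B,\mathbf{QW})$. If $c$ is small and $n$ exceeds some constant $n_0$, the two laws of $\hat\Sigma$ are at total variation distance at most $1/2$. The two-point bound then gives a risk of order at least $\eta^2$. For $n\le n_0$, Theorem 3.4 already bounds the risk from below by a constant. This proves Theorem 3.6. ∎

## 7. Proof of Proposition 3.5

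For every law, $\mathcal V_b$ contains the vectors $t^a\odot\Gamma t^j$ with $a+j\le b$.

(i) The space $\mathcal V_{2s-2}$ contains $x\odot\Gamma y$ for all $x,y\in\mathbb R^s$. Taking $x=y=e_k$ gives $\Gamma_{kk}e_k$, so $d\le2s-2$.

Now let $u\ne0$ be orthogonal to $\mathcal V_{s-1}$, with support $S$ of size $r$. The vector $z$ with entries $z_k=\prod_{l\notin S}(t_k-t_l)$ is a combination of the $t^j$ with $j\le s-r$. Its support is $S$, so it is also a combination of the $t^a\odot u$ with $a\le r-1$. Hence $z^\top\Gamma z=0$, and $\Gamma$ is singular.

(ii) A vector $u$ is orthogonal to $\mathcal V_0$ if and only if $\mathbb E[\langle u,B\rangle m_0^r]=0$ for all $r\ge0$. By density of polynomials, this means $\mathbb E[\langle u,B\rangle\mid m_0]=0$.

For the second claim, choose $s$ vectors $\mathbb E[m_0^rB]$ that form a basis under $\nu_0$. Under $(1-\lambda)\nu+\lambda\nu_0$, their determinant is a polynomial in $\lambda$ of degree at most $s$ which does not vanish at $1$.

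(iii) The relation between moments and cumulants, together with independence, gives
$$
\mathbb E[m_{j_1}\cdots m_{j_r}B]=\sum_{S\subset\{1,\dots,r\}}\mathbb E\Big[\prod_{i\notin S}m_{j_i}\Big]\;t^{\sum_{i\in S}j_i}\odot\kappa_{|S|+1}.
$$
This proves one inclusion. Taking all $j_i=0$ and arguing by induction on $r$ shows that every $\kappa_r$ lies in $\mathcal V_0$, which proves the other.

If the $\kappa_r$ are collinear, their common direction has no zero entry by Assumption 2.2, so $d=s-1$.

For a Bernoulli law with parameter $p$, the derivative of the cumulant generating function is $pe^x/(1-p+pe^x)$, minus $p$ if the law is centered. For distinct values of $p$, these rational functions of $e^x$ have distinct poles and are linearly independent. Hence the $\kappa_r$ span the same space as the indicators of the classes of equal parameters. A class of size $g$ is spanned once $a$ ranges over $0,\dots,g-1$, and not before.

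(iv) The moment $\mathbb E[B_kB_{l_1}\cdots B_{l_r}]$ depends only on which indices coincide. By inclusion–exclusion, it is a linear combination of products of Kronecker symbols in these indices. Summing against $\prod_it_{l_i}^{j_i}$ shows that $\mathbb E[\pi B_k]$ is a polynomial in $t_k$ of degree at most $|\pi|$, with coefficients independent of $k$. So $\dim\mathcal V_b\le b+1$.

(v) Gaussian integration by parts gives
$$
\mathbb E[m_{j_1}\cdots m_{j_r}B]=\sum_i\mathbb E\Big[\prod_{i'\ne i}m_{j_{i'}}\Big]\,\Gamma t^{j_i},
$$
which identifies $\mathcal V_b$. Its dimension is at most $(b+1)(b+2)/2$, and $d_s$ is the least $b$ for which this number is at least $s$. Hence $d\ge d_s$.

The condition $\mathcal V_{d_s}=\mathbb R^s$ says that one of finitely many minors, each a polynomial in $\Gamma$, does not vanish. It therefore suffices to exhibit one symmetric matrix $\Gamma$ satisfying it.

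Let $b=d_s\le s-1$. Split $\{1,\dots,s\}$ into sets $I_0,\dots,I_b$ with $|I_0|=b+1$ and $|I_j|\le b+1-j$. Let $u_0$ be the indicator of $I_0$. For $1\le j\le b$, let $u_j$ equal $1$ on $I_j$ and $0$ outside $I_0\cup I_j$. Choose its values on $I_0$, by solving a Vandermonde system, so that $\langle u_j,t^i\rangle=\mathbf 1_{i=j}$ for $0\le i\le b$. With $\Gamma=\sum_ju_ju_j^\top$, we have
$$
\Gamma t^0=(b+1)u_0,\qquad\Gamma t^j=u_j+\langle u_0,t^j\rangle u_0\quad(1\le j\le b).
$$
The vectors $t^a\odot\Gamma t^0$ with $a\le b$ span $\mathbb R^{I_0}$. Modulo this space, the vectors $t^a\odot\Gamma t^j$ with $a\le b-j$ span $\mathbb R^{I_j}$. Hence $\mathcal V_b=\mathbb R^s$. ∎
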